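# A Short Proof That Optimal Adaptive Learning Converges in Team Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in an unknown team Markov game must find the best joint actions and then settle on the same one. Wang and Sandholm's *optimal adaptive learning* (OAL) does both. We give a short proof of their convergence theorem, consisting of two elementary lemmas and one inequality. It needs no best-response graphs, no weak acyclicity and no ergodic theory of nonstationary Markov chains. For $n$ agents who each sample $k$ of the last $m$ plays, it also weakens the condition $m\ge k(n+2)$ to $m\ge 3k-1$. Finally, it shows that, with probability one, coordination failures are at most proportional in number to exploratory steps.

## 1 Introduction

Common interests do not make coordination automatic. If a team has several optimal joint actions, agents who aim at different ones may play a bad one together. If the game is unknown, they must also keep exploring, which disrupts any agreement they reach.

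Young [10] introduced adaptive play for known matrix games. Wang and Sandholm [7] combined a biased version of it with model-based reinforcement learning to obtain OAL. Their main result (Theorem 7) is that OAL converges to an optimal Nash equilibrium with probability one (w.p.1). Melo and Ribeiro [4] adapted biased adaptive play to infinite state spaces. Arslan and Yüksel [1], Yongacoglu, Arslan and Yüksel [9], and Donmez, Unlu and Sayin [2] analyzed other learning rules for teams. For OAL itself, the only proof we know is the one in [7].

We simplify each of the three stages of that proof.

- **Coordination.** In [7], agents move one at a time along a best-response path. We observe that either one agent can reach an optimum alone, or all agents are indifferent and can move there together. One move therefore suffices (Section 4.1).
- **Estimation.** In [7], the Q-updates are unrolled along a backward chain of update times, and the resulting sum is split and estimated. We check one invariant (Section 4.2).
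- **Combination.** In [7], a strong ergodicity theorem handles exploration, and the proof then conditions on all future estimates being correct. We treat exploration and wrong estimates alike, as the error term of one inequality (Section 4.3).

Several ingredients are borrowed. Producing a run of equal plays by reusing a sample is Young's device [10]. The use of the iterated logarithm, contraction and a shrinking threshold to identify optimal actions comes from [7]. The final inequality is a standard drift bound, and a similar comparison of a learning process with an idealized one is used in [1].

## 2 The setting

### 2.1 Team Markov games

There are $n$ agents, a finite state set $S$, a finite set of joint actions $A=A_1\times\dots\times A_n$, and a discount factor $\gamma\in[0,1)$. Playing $a$ in state $s$ produces a bounded common payoff and a next state. Given the past, their joint law depends only on $(s,a)$. The mean payoff is $R(s,a)$, and the transition probabilities are $T(s,a,s')$. The optimal values satisfy

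$$Q^*(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V^*(s'),\qquad V^*(s)=\max_aQ^*(s,a).$$

Let $A^*(s)=\arg\max_aQ^*(s,a)$. Any joint policy that picks a member of $A^*(s)$ in every state maximizes the expected discounted payoff [5, Chapter 6]. No agent can gain by deviating from it, so it is an *optimal Nash equilibrium*.

### 2.2 Two facts from probability

Put $\varphi(N)=\sqrt{(\log\log N)/N}$. This function is positive and decreasing for $N\ge6$, and $\varphi(N-1)/\varphi(N)\to1$.

**Law of the iterated logarithm** [3]. W.p.1, the average of the first $N$ terms of a bounded i.i.d. sequence is within $O(\varphi(N))$ of its mean.

**Lévy's Borel–Cantelli lemma** [8, Theorem 12.15]. Let $I_1,I_2,\dots$ be $\{0,1\}$-valued and adapted to a filtration $(\mathcal G_l)$. W.p.1, the sums $\sum_{l\le L}I_l$ and $\sum_{l\le L}E[I_l\mid\mathcal G_{l-1}]$ either both stay bounded or have ratio tending to 1.

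Constants in almost sure $O(\cdot)$ bounds may depend on the sample path.

## 3 The OAL algorithm

The *memory* of a state is the list of the last $m$ joint actions played there. Fix $1\le k\le m$. A nonempty set $D\subseteq A$ defines a *virtual game*, which pays 1 on $D$ and 0 elsewhere.

**Definition 1 (Biased adaptive play, BAP [7]).** *Independently of the others, each agent $i$ samples $k$ entries of the memory at random without replacement.*

- *If all sampled entries have the same $a_{-i}$ and at least one lies in $D$, the agent chooses its part of the latest sampled entry in $D$.*
- *Otherwise it chooses uniformly among its best responses, in the virtual game, to the sampled distribution of $a_{-i}$.*

OAL has two further parameters, a constant $C>0$ and a positive decreasing function $B$. Each agent keeps counts $\nu(s,a)$, initially 1, and running averages $\hat R,\hat T$ of the observed payoffs and transitions. The initial count stands for one fictitious observation with payoff 0 and a uniform transition vector. The agent also keeps a table $Q$ and sets $D(s)$, initially $D(s)=A$. To *back up* $(s,a)$ is to set

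$$Q(s,a)\leftarrow\hat R(s,a)+\gamma\sum_{s'}\hat T(s,a,s')\max_{a'}Q(s',a').$$

**One step of OAL, in state $s$**

1. Draw an action by BAP with the set $D(s)$. Either play it (*exploit*) or play a random action (*explore*). Always explore until the memory of $s$ is full.
2. Observe the joint action $a$, the payoff and the next state. Update $\nu,\hat R,\hat T$ at $(s,a)$, and back up $(s,a)$.
3. If the smallest count $N=\min\nu$ has increased, back up all pairs, and for every state $x$ set
$$D(x)\leftarrow\{b\in A:\ \max_{b'}Q(x,b')-Q(x,b)\le CB(N)\}.$$

In [7], step 3 is triggered by a drop in $CB(N)$. We take this to occur whenever $N$ increases, as does the proof of Lemma 5 there.

As in [7], exploration is assumed to be *greedy in the limit with infinite exploration* (GLIE) [6]. That is, w.p.1:

- **(G1)** every pair $(s,a)$ is played infinitely often;
- **(G2)** the conditional probability, given the past, that some agent explores at time $t$ tends to 0.

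## 4 Proof of convergence

Section 4.1 treats BAP with a fixed set $D$ and no exploration. Section 4.2 shows that the sets $D(s)$ are eventually correct. Section 4.3 states and proves the main theorem.

### 4.1 Coordinating in a known virtual game

A *convention* is a memory $(d,\dots,d)$ with $d\in D$. Let $M=m+k$.

**Lemma 1.** *Let $m\ge3k-1$, and let all agents follow BAP with the same nonempty set $D$. Then a convention is never left. Moreover, there is $p>0$ such that, from any memory, the memory $M$ plays later is a convention with probability at least $p$.*

*Proof.* Call an action a *reply* to a sample if BAP chooses it with positive probability from that sample. Write $a^k$ for a sample of $k$ copies of $a$. If $a\in D$, the only reply of agent $i$ to $a^k$ is $a_i$, so conventions persist. If $a\notin D$, its replies to $a^k$ are all its best responses to $a_{-i}$.

Let $\xi$ be the last $k$ entries of the memory, and let $a$ be a joint action made of replies to $\xi$. We claim that there is $d\in D$ such that each $d_i$ is a reply to $\xi$ or to $a^k$.

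- If $a\in D$, take $d=a$.
- If $a\notin D$ but some $d\in D$ differs from $a$ only in coordinate $i$, take that $d$. Then $d_i$ is a reply to $a^k$, and the other coordinates are replies to $\xi$.
- Otherwise every action of every agent $i$ earns 0 against $a_{-i}$. All actions are then replies to $a^k$, and any $d\in D$ will do.

Now the following has positive probability. The agents sample $\xi$ and play $a$, $k$ times. Next, each samples $\xi$ or $a^k$ as the claim requires, and they play $d$, $k$ times. Both samples are available, because before each of these plays at most $2k-1\le m-k$ entries have followed $\xi$. Finally, they sample the latest $k$ entries and play $d$ another $m-k$ times.

These $M$ plays end in a convention. Take $p$ to be the least such probability over the finitely many initial memories. □

### 4.2 Identifying the virtual game

**Lemma 2.** *Suppose that $B(N)\to0$ and $\varphi(N)/B(N)\to0$. Then w.p.1, from some time on, every agent has $D(s)=A^*(s)$ for all $s$.*

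*Proof.* Fix an agent. Let $N_t$ and $Q_t$ be the values of $N$ and $Q$ at the end of time step $t$, and let $\|\cdot\|$ be the maximum norm. By (G1), $N_t\to\infty$.

At successive plays of $(s,a)$, the observed values of $r+\gamma V^*(s')$, where $r$ is the payoff and $s'$ the next state, are bounded and i.i.d. with mean $Q^*(s,a)$. Their average differs from $\hat R(s,a)+\gamma\sum_{s'}\hat T(s,a,s')V^*(s')$ by $O(1/\nu(s,a))$, owing to the fictitious observation. By the law of the iterated logarithm, w.p.1 there is $c<\infty$ such that this last expression is within $c\varphi(\nu(s,a))\le c\varphi(N_t)$ of $Q^*(s,a)$, for all pairs, once $N_t\ge6$. Hence a backup at time $t$ that reads a table $Q$ writes an entry whose error is at most

$$c\varphi(N_t)+\gamma\|Q-Q^*\|.\tag{1}$$

Fix $\rho\in(\gamma,1)$. Since $N_t-N_{t-1}\in\{0,1\}$, there is $t_0$ with $N_{t_0}\ge6$ and $\gamma\varphi(N_{t-1})\le\rho\varphi(N_t)$ for all $t>t_0$. Choose $K\ge c/(1-\rho)$ so large that

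$$\|Q_t-Q^*\|\le K\varphi(N_t)\tag{2}$$

holds at $t=t_0$.

Suppose that (2) holds at time $t-1\ge t_0$. By (1), a backup at time $t$ that reads a table with error at most $K\varphi(N_{t-1})$ writes an entry with error at most

$$(c+\rho K)\varphi(N_t)\le K\varphi(N_t)\le K\varphi(N_{t-1}).$$

This therefore applies to each backup at time $t$ in turn. If $N_t=N_{t-1}$, the untouched entries still satisfy (2). If $N_t>N_{t-1}$, no entry is untouched. So (2) holds for all $t\ge t_0$.

By (2), the estimated gap $\max_{b}Q_t(s,b)-Q_t(s,a)$ differs from the true gap $V^*(s)-Q^*(s,a)$ by at most $2K\varphi(N_t)=o(B(N_t))$. If the true gap is zero, the estimate is eventually below $CB(N_t)$. If it is positive, the estimate is eventually above $CB(N_t)$, which tends to 0. Step 3 runs infinitely often, so the lemma follows. □

### 4.3 Main convergence theorem

A convergence statement for OAL has to allow for exploration. The Markov chain analysis in [7] merges all conventions into one terminal state and concludes that its probability tends to 1. The last proof in [7] speaks of *all* sufficiently late plays being optimal, but this cannot hold literally: by (G1), every suboptimal joint action recurs forever.

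Nor is it enough to discard the exploratory plays. Take $k=1$ and two agents with two actions each, paid 1 for matching and 0 otherwise. After any mismatch, both sample it with probability $1/m^2$, and their replies then mismatch again. So they also fail infinitely often while exploiting.

We therefore spell out the conclusion. Call a visit to $s$ *coordinated* if the memory of $s$ is $(d,\dots,d)$ with $d\in A^*(s)$ and the agents play $d$ again. Part (b) below gives the terminal-state statement of [7]. Parts (a) and (c) give almost sure convergence, for the learned rule and for actual play.

**Theorem 3 (Optimal convergence).** *In any team Markov game among $n$ agents, suppose that*

1. *$m\ge3k-1$, which holds in particular if $m\ge k(n+2)$, and*
2. *$B(N)\to0$ and $\varphi(N)/B(N)\to0$.*

*Then OAL converges to an optimal Nash equilibrium w.p.1. Precisely, at every state $s$:*

*(a) W.p.1, from some time on, every agent's exploitation rule is BAP with the set $A^*(s)$. Run without exploration from any memory, this rule w.p.1 ends up repeating one optimal joint action forever.*

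*(b) The probability that the $j$-th visit to $s$ is coordinated tends to 1.*

*(c) Let $e_J$ count the visits among the first $J$ at which some agent explores. W.p.1, all but $O(1+e_J)$ of the first $J$ visits are coordinated, and $e_J=o(J)$.*

*Proof.* Part (a) follows from Lemmas 2 and 1, since the chance of having no convention after $lM$ plays is at most $(1-p)^l$.

For the rest, take conventions and $p$ with respect to $A^*(s)$. By (G1), $s$ is visited infinitely often. Let $\mathcal F_j$ be the history of the whole process just before the agents choose at the $j$-th visit. Call a visit *disturbed* if some agent explores or has $D(s)\ne A^*(s)$. For $j>m$, define two indicators:

- $U_j=1$ if the memory at the start of visit $j$ is not a convention;
- $X_j=1$ if one of the visits $j,\dots,j+M-1$ is disturbed.

An uncoordinated visit $j$ is disturbed or has $U_j=1$, so the task is to bound $U_j$.

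Given the past, the probability that a visit is undisturbed *and* produces $a$ is at most the probability that BAP with $A^*(s)$ produces $a$ from the current memory. Multiply these bounds over $M$ successive visits, and sum over the action sequences that do not end in a convention. Lemma 1 then gives $\Pr(U_{j+M}=1,\,X_j=0\mid\mathcal F_j)\le(1-p)U_j$. Hence

$$E[U_{j+M}\mid\mathcal F_j]\le(1-p)U_j+E[X_j\mid\mathcal F_j].\tag{3}$$

*For (b), take expectations in (3).* By (G2), Lemma 2 and bounded convergence, $EX_j\to0$. Thus $u=\limsup_jEU_j$ satisfies $u\le(1-p)u$, and so $u=0$.

*For (c), sum (3).* Let $j$ run over one residue class modulo $M$, with $m<j\le J$. Both $U_{j+M}$ and $X_j$ are $\mathcal F_{j+M}$-measurable, so Lévy's lemma applies to each. Also, $\sum U_{j+M}$ and $\sum U_j$ differ by at most 1. Therefore, w.p.1,

$$(1+o(1))\sum U_j\le(1-p)\sum U_j+(1+o(1))\sum X_j+O(1),$$

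which gives $\sum U_j=O(1+\sum X_j)$. The windows defining these $X_j$ are disjoint, so Lemma 2 gives $\sum X_j\le e_J+O(1)$. Adding the $M$ residue classes proves the bound $O(1+e_J)$. Finally, $e_J=o(J)$ by (G2) and Lévy's lemma. □

## 5 Conclusions and future research

OAL converges for three reasons. In a game with payoffs 0 and 1, an optimum is always one move away. Backups preserve an error bound at the rate of the iterated logarithm. And a process that recovers with fixed probability in fixed time is rarely off course when disturbances are rare.

Wang and Sandholm asked whether their memory condition is necessary [7, Section 5.3]. Theorem 3 shows that it is not, and that memory need not grow with the number of agents. For $k=1$ the bound in Lemma 1 is sharp, because with $m=1$ a mismatch in the matching game repeats forever, as they observed. We leave open the least sufficient memory for larger $k$.
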